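\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf Dynkin game under constraints: the reflected BSDE\\ and the effect of lot sizes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Dynkin's game with bounded continuous rewards, evaluated by a
Lipschitz Backward Stochastic Differential Equation (BSDE) with a
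constraint that need not be convex. H.Wu asked whether the limit of the
penalized doubly reflected BSDEs solves a reflected BSDE of some kind.
We prove that it is the smallest solution of a reflected BSDE in which
the constraint is lifted on the upper barrier. The equation always holds
up to each visit to this barrier, and it holds on the whole time
interval when the barrier is a semimartingale. If the constraint
excludes some integrand at all times and levels, strict separation of
the barriers cannot replace this condition. We then consider a linear,
non-degenerate It\^o market in which the holding of each asset is
restricted to a closed set containing zero. The value of the game equals
the model-free superhedging price for all bounded uniformly continuous
path-dependent rewards if and only if each of these sets has Lebesgue
measure zero. This covers trading in lots of any size.
\end{abstract}
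{\bf Keywords:} Ambiguity, Constrained BSDE, Dynkin game, Game option,
Lot size, RBSDE.

\section{Introduction}

The stopping game of E.B.Dynkin \cite{Dy} was connected with BSDEs by
J.Cvitani\'c and I.Karatzas \cite{CK}, who identified its value with the
solution of a BSDE reflected at two barriers. Yu.Kifer \cite{Ki} showed
that this value is the price of a game option. Ambiguity is modelled by
putting a $g$-expectation in place of the expectation. For a Lipschitz
generator $g$ the resulting game is now well understood (see H.Wu
\cite{Wu}, R.Dumitrescu, M.-C.Quenez and A.Sulem \cite{DQS}, E.Bayraktar
and S.Yao \cite{BY}, T.Klimsiak and M.Rzymowski \cite{KR}). This paper
is concerned with the case in which the BSDE carries a constraint.

The game is as follows. Let $L\le U$ be bounded continuous adapted
processes on $[0,T]$, and put
\[
R(\tau,\sigma)=L_\tau1_{\{\tau\le\sigma\}}+U_\sigma1_{\{\sigma<\tau\}}.
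\]
Let $\E^{g,\phi}$ be the $g_\Gamma$-expectation of S.G.Peng and M.Y.Xu
\cite{Pe,PX}. It is given by the smallest $g$-super-solution that obeys
the constraint $\phi(t,X_t,Z_t)=0$. Throughout, $g$ and $\phi\ge0$ are
Lipschitz and vanish at $z=0$. No convexity is assumed. The lower and
upper values are
\begin{equation}\label{values}
\underline V_t=\esssup_{\tau\in\T_t}\essinf_{\sigma\in\T_t}
\E^{g,\phi}_t[R(\tau,\sigma)],\qquad
\overline V_t=\essinf_{\sigma\in\T_t}\esssup_{\tau\in\T_t}
\E^{g,\phi}_t[R(\tau,\sigma)],
\end{equation}
where $\T_t$ is the set of stopping times with values in $[t,T]$. This
game was introduced in \cite{Wu} and treated there for increasing $L$.
The method is to solve the doubly reflected BSDE with generator
$g+m\phi$, obtaining $X^m$, and to form
\begin{equation}\label{limit}
X=\lim_{m\to\infty}X^m .
\end{equation}
Remark 3.4 of \cite{Wu} poses the problem of deciding whether $X$ solves
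any reflected BSDE.

A lower barrier and a constraint both push the solution upwards. That
combination was settled by I.Karatzas and S.G.Kou \cite{KK} for convex
constraints, and in \cite{PX} for general ones. An upper barrier pushes
against the constraint, so the reflecting term of $X^m$ can explode with
$m$. An equation with an upper barrier, in which the constraint holds at
all times, is formulated in \cite{PX}, but it need not be solvable
(Remark \ref{rPX}). Related work is that of L.Wang and Y.Xiao \cite{WX}
on prices of game options with constrained portfolios, and that of
S.Choukroun, A.Cosso and H.Pham \cite{CCP} and M.Perninge \cite{Per} on
one barrier opposing a constraint on jumps.

Our answer to the problem is the equation
\begin{equation}\label{intro}
\begin{gathered}
-dX=g(t,X,Z)\,dt+dK^+-dK^--Z\cdot dW,\qquad L\le X\le U,\quad X_T=L_T,\\
(U-X)\,dK^-=0,\qquad (U-X)\,\phi(t,X,Z)=0 .
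\end{gathered}
\end{equation}
The last relation lifts the constraint on the upper barrier. Theorem
\ref{t1} shows that $X$ is c\`adl\`ag, that it is the smallest process
solving \eqref{intro} up to each visit to $U$, and that it is the value
of the game. Theorem \ref{t2} shows that \eqref{intro} holds on the whole
of $[0,T]$ when $U$ is a semimartingale. Theorem \ref{t3} shows that
these statements are sharp for every constraint which excludes some $z$
at all times and levels. For such a constraint, $X$ is a semimartingale
for all $L<U$ if and only if $U$ is one. Without a constraint, $L<U$
alone is enough, by S.Hamad\`ene and M.Hassani \cite{HH}.

We then identify the value for the most common non-convex constraint,
which is that assets are traded in lots. For non-convex constraints in
continuous time, existence and numerical approximation are known
(\cite{Pe}, C.Bender and M.Kohlmann \cite{BK}). Integer holdings have
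been studied in discrete time by S.Gerhold and P.Kr\"uhner \cite{GK}. We
take a linear It\^o market whose volatility and its inverse are bounded
locally in the price, and we restrict the holdings to a closed set
$\Gamma\ni0$. Theorem \ref{t4} says that if $\Gamma$ is purely
unrectifiable, then the probabilistic model drops out. For bounded
uniformly continuous path-dependent rewards, $X_0$ is then the cost of
hedging along \emph{every} continuous path with finitely many trades.
When $\Gamma=\Gamma_1\times\dots\times\Gamma_d$, this happens if and only
if every $\Gamma_i$ is Lebesgue null. Lot sizes, however small, thus have
an effect like the one found for transaction costs by H.M.Soner,
S.E.Shreve and J.Cvitani\'c \cite{SSC}, and for game options by
Y.Dolinsky \cite{Do}.

Several ideas are borrowed. Local solutions come from \cite{HH}. The
description of the value as a smallest solution is a constrained analogue
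of the semiharmonic characterization of G.Peskir \cite{Pes}. Concavity of
a superhedging price is derived from viscosity inequalities in
J.Cvitani\'c, H.Pham and N.Touzi \cite{CPT}. We discretize paths by exit
times as in Y.Dolinsky and H.M.Soner \cite{DS}, and we solve a PDE on each
step as in I.Ekren, N.Touzi and J.Zhang \cite{ETZ}.

Section 2 sets up the framework and proves three auxiliary propositions.
Section 3 contains the theorems and their proofs.

\section{Constrained BSDE and Reflected BSDE with a constraint}

Let $W$ be an $\R^d$-valued Brownian motion on $(\Omega,\F,P)$, and let
$(\F_t)_{t\le T}$ be its augmented filtration. All stopping times take
values in $[0,T]$. The functions
$g,\phi:\Omega\times[0,T]\times\R\times\R^d\to\R$ are predictable. The
following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $g$ and $\phi$ are Lipschitz in $x$ and in $z$ with constant
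$M>0$, and $\phi\ge0$.
\item[(A2)] $g(t,x,0)=\phi(t,x,0)=0$ for all $t$ and $x$.
\item[(A3)] $L\le U$ are continuous adapted processes, and $|L|,|U|\le B$
for a constant $B$.
\end{itemize}
We write $g_m=g+m\phi$. By a \emph{generator} we mean a predictable
function $f$ which is Lipschitz in $(x,z)$ and satisfies $f(t,x,0)=0$.
Its conditional $f$-expectation is denoted by $\E^f_\theta$. A bounded
c\`adl\`ag adapted process $Y$ is an \emph{$f$-supermartingale} on
$[\theta,\rho]$ if $Y_\alpha\ge\E^f_\alpha[Y_\beta]$ for all stopping
times $\theta\le\alpha\le\beta\le\rho$. Submartingales and martingales
are defined in the same way.

\begin{definition}
A c\`adl\`ag adapted process $Y$ is an \emph{$f$-super-solution} on
$[\theta,\rho]$ if
\[
Y_t=Y_\rho+\int_t^\rho f(s,Y_s,Z_s)\,ds+K_\rho-K_t-\int_t^\rho Z_s\cdot dW_s,
\qquad \theta\le t\le\rho,
\]
where $Z$ is predictable, $\int_\theta^\rho|Z_s|^2ds<\infty$ a.s., and
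$K$ is adapted, c\`adl\`ag and increasing. It is an
\emph{$f$-sub-solution} if $K$ is decreasing instead. A
$g$-super-solution is \emph{constrained} if $\phi(t,Y_t,Z_t)=0$ a.e.\ on
$[\theta,\rho]$.
\end{definition}

The process $Y$ determines $Z$ and $dK$. If $Y$ is bounded, then $Z$ and
$K_\rho-K_\theta$ are square integrable, by It\^o's formula for $e^{-Y}$
(for $e^{Y}$ in the case of a sub-solution). A constrained
$g$-super-solution is a $g_m$-super-solution for every $m$.

The next proposition collects standard facts and the theorems of
S.G.Peng \cite{Pe}. They apply on stochastic intervals because $Y$ can be
extended by $\E^f_t[Y_\theta]$ before $\theta$ and by $Y_\rho$ after
$\rho$.

\begin{pro}\label{pPeng}
Let $f$ be a generator.
\begin{itemize}
\item[(i)] $\E^f_\theta[\xi]$ is increasing in $\xi$ and in $f$, and it is
$L^2$-continuous in $\xi$. It equals $\xi$ when $\xi$ is
$\F_\theta$-measurable. Its restriction to an event $A\in\F_\theta$
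depends only on $\xi1_A$.
\item[(ii)] (Doob--Meyer decomposition) A bounded c\`adl\`ag adapted
process is an $f$-supermartingale on $[\theta,\rho]$ if and only if it is
an $f$-super-solution there. The same holds for submartingales and
sub-solutions.
\item[(iii)] (Monotonic limit) Let $Y^m$ be uniformly bounded continuous
$f$-super-solutions on $[\theta,\rho]$ which increase to $Y$. Then $Y$ is
c\`adl\`ag and is an $f$-super-solution, $Z^m\to Z$ in
$L^1(dt\times dP)$, and $\sup_mE[K^m_\rho-K^m_\theta]<\infty$.
\item[(iv)] For bounded $\xi$, $\E^{g_m}_t[\xi]$ increases to
$\E^{g,\phi}_t[\xi]$.
\end{itemize}
\end{pro}

For a c\`adl\`ag adapted process $Y$ with $L\le Y\le U$ and $Y_T=L_T$,
put
\[
\tau_\theta(Y)=\inf\{t\ge\theta:Y_t=L_t\},\qquad
\sigma_\theta(Y)=\inf\{t\ge\theta:Y_t=U_t\}\wedge T .
\]
By right-continuity, $Y=L$ at time $\tau_\theta(Y)$, and $Y=U$ at time
$\sigma_\theta(Y)$ on $\{\sigma_\theta(Y)<T\}$. For the game without
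constraint we use the following result of \cite{KR} (see Sections 1.3 and
1.4 there). It does not require Mokobodzki's condition.

\begin{pro}\label{pKR}
For each $m$, the game under $\E^{g_m}$ has a continuous value process
$X^m$, with $L\le X^m\le U$ and $X^m_T=L_T$. For every stopping time
$\theta$, the process $X^m$ is a $g_m$-submartingale on
$[\theta,\tau_\theta(X^m)]$ and a $g_m$-supermartingale on
$[\theta,\sigma_\theta(X^m)]$. It coincides with the solution of the
doubly reflected BSDE with generator $g_m$ whenever that solution exists.
\end{pro}

The values $X^m$ increase with $m$, so the limit \eqref{limit} is well
defined. We now make \eqref{intro} precise.

\begin{definition}[Reflected BSDE with a constraint]\label{dsol}
Let $Y$ be c\`adl\`ag and adapted, with $L\le Y\le U$ and $Y_T=L_T$.
\begin{itemize}
\item[(i)] $Y$ is a \emph{local solution} if, for every stopping time
$\theta$, it is a constrained $g$-super-solution on
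$[\theta,\sigma_\theta(Y)]$.
\item[(ii)] $Y$ is a \emph{solution} if there are a predictable $Z$ with
$\int_0^T|Z_s|^2ds<\infty$ a.s.\ and increasing adapted processes $K^+$
(c\`adl\`ag) and $K^-$ (continuous) such that, for $0\le t\le T$,
\begin{gather}
Y_t=L_T+\int_t^Tg(s,Y_s,Z_s)\,ds+(K^+_T-K^+_t)-(K^-_T-K^-_t)
-\int_t^TZ_s\cdot dW_s,\label{eq}\\
\int_0^T(U_t-Y_t)\,dK^-_t=0,\qquad
\int_0^T(U_t-Y_t)\,\phi(t,Y_t,Z_t)\,dt=0.\label{flat}
\end{gather}
\end{itemize}
\end{definition}

Every solution is a local solution, because \eqref{flat} gives $dK^-=0$
and $\phi=0$ on $[\theta,\sigma_\theta(Y)]$. As usual for constrained
BSDEs, the minimal action of $K^+$ is expressed by taking the smallest
solution.

The following comparison principle is used in all four theorems.

\begin{pro}\label{pcomp}
Let $\tilde X$ be c\`adl\`ag and adapted, with $L\le\tilde X\le U$ and
$\tilde X_T=L_T$, and suppose that it is an $f$-supermartingale on
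$[\theta,\sigma_\theta(\tilde X)]$. Let $Y$ be an $f$-submartingale on
$[\theta,\rho]$ such that $Y\le U$ on $[\theta,\rho)$ and
$Y_\rho\le\tilde X_\rho$. Then $Y_\theta\le\tilde X_\theta$. If the
hypotheses hold on an event $A\in\F_\theta$, the conclusion holds on $A$.
\end{pro}

\begin{proof}
Let $\kappa=\rho\wedge\sigma_\theta(\tilde X)$. On $\{\kappa<\rho\}$ we
have $\tilde X_\kappa=U_\kappa\ge Y_\kappa$, so
$Y_\kappa\le\tilde X_\kappa$ in all cases. Hence
$Y_\theta\le\E^f_\theta[Y_\kappa]\le\E^f_\theta[\tilde X_\kappa]\le\tilde X_\theta$.
The last assertion follows from Proposition \ref{pPeng}(i).
\end{proof}

The next assumption says that the constraint is never void. It is used
only where it is mentioned.
\begin{itemize}
\item[(A4)] For $dt\times dP$-a.e.\ $(t,\omega)$ and every $x\in\R$,
there is a $z$ with $\phi(t,x,z)>0$.
\end{itemize}
Under (A4), a $g_m$-submartingale can start just below a given ceiling,
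stay below it, and still fall far with probability close to one.

\begin{pro}\label{prare}
Assume (A4). Let $0\le t<s\le T$ and $b,\varepsilon>0$, and let $\bar Y$
be a bounded $g$-martingale on $[t,s]$. Then there are an integer $m$ and
a continuous $g_m$-submartingale $Y\le\bar Y$ on $[t,s]$ such that
\[
Y_t=\bar Y_t-\varepsilon,\qquad P(Y_s>\bar Y_s-b)\le\varepsilon .
\]
\end{pro}

\begin{proof}
We may assume $b>\varepsilon$. Let $\bar Z$ be the integrand of $\bar Y$.
Put $c=be^{MT}$, and take a compact interval $I$ containing all values of
$\bar Y-y$ for $0\le y\le c$. Let $(h_i)$ be dense in $\R^d$. By (A4) and
the compactness of $I$, the predictable sets
\[
G_k=\Big\{(r,\omega):\ \min_{x\in I}\max_{i\le k}\phi(r,x,\bar Z_r-h_i)\ge2/k\Big\}
\]
increase to a set of full measure. Fix $k$ such that $G=G_k$ satisfies
$P(\int_t^s1_G\,dr=0)\le\varepsilon/2$. For $\lambda>0$ define
\[
Y_r=\bar Y_r-e^{-M(r-t)}N_r,\qquad
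N_r=\varepsilon+\int_t^{r\wedge\kappa}1_G\,
\big(\lambda\,dv+e^{M(v-t)}H_v\cdot dW_v\big),
\]
where $\kappa$ is the exit time of $N$ from $(0,c)$, capped at $s$.

The process $H$ is constructed step by step. Let $\kappa_0=t$. After
$\kappa_j$, let $H_r$ be the first of $h_1,\dots,h_k$ that maximizes
$\phi(r,Y_{\kappa_j},\bar Z_r-h_i)$. This rule is kept until the time
$\kappa_{j+1}$ at which $|Y-Y_{\kappa_j}|$ reaches $1/(kM)$. The times
$\kappa_j$ do not accumulate, since $\bar Y$ is continuous and $N$ has
bounded coefficients. By (A1),
\[
\phi(r,Y_r,\bar Z_r-H_r)\ge1/k\quad\text{on }G .
\]

Let $G'=G\cap[t,\kappa]$. The integrand of $Y$ is $Z=\bar Z-1_{G'}H$, and
its drift is at least $-g(r,\bar Y,\bar Z)+M(\bar Y-Y)-\lambda1_{G'}$.
Adding $g_m(r,Y,Z)$ to the drift gives at least
$(m/k-M|H|-\lambda)1_{G'}$, which is nonnegative for large $m$. So $Y$ is
a bounded $g_m$-sub-solution.

It remains to choose $\lambda$. Put $C=1+e^{MT}\max_{i\le k}|h_i|$. Then
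$\exp(-2\lambda N/C^2)$ is a supermartingale, so
$P(N_s=0)\le\exp(-2\lambda\varepsilon/C^2)$. Also $E[N_s]\le c$ gives
\[
E\Big[1_{\{0<N_s<c\}}\int_t^s1_G\,dr\Big]\le c/\lambda .
\]
Therefore $P(N_s=c)\ge1-\varepsilon$ for large $\lambda$. On that event
$Y_s\le\bar Y_s-b$.
\end{proof}

Our last tool is analytic. A set $\Gamma\subset\R^d$ is \emph{purely
unrectifiable} if it meets the image of every Lipschitz curve in a set of
one-dimensional Hausdorff measure zero. Countable sets have this
property. So do products of Lebesgue null subsets of $\R$, because the
derivative of a real Lipschitz function vanishes a.e.\ on the preimage of
a null set.

Let $\Gamma\ni0$ be closed. Let $D\subset\R^d$ be an open ball with
centre $x_0$, let $t_0<t_1$, and put $Q=(t_0-1,t_1)\times D$. Denote by
$\partial Q$ the union of the lateral boundary and
$\{t_1\}\times\bar D$. For $\Lambda\ge1$ put
\[
F(A)=\tfrac12\inf\{\tr(cA):\ \Lambda^{-2}I\le c\le\Lambda^2I\},
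\]
the infimum being over symmetric matrices $c$. For a continuous function
$\psi$ on $\partial Q$, consider
\begin{equation}\label{pde}
\partial_tw^m+F(\nabla^2w^m)+m\dist(\nabla w^m,\Gamma)=0\ \text{ in }Q,
\qquad w^m=\psi\ \text{ on }\partial Q,
\end{equation}
where $\nabla$ acts on the space variable. This uniformly parabolic
problem has a unique viscosity solution in $C(\bar Q)$. The solution
obeys the comparison principle and depends continuously on the data. Its
gradient is locally H\"older continuous and $F$ is concave, so it belongs
to $C^{1,2}(Q)$. For these facts see \cite{CKS,Wa}. Constants solve the
equation, so
\begin{equation}\label{bounds}
\min\psi\le w^m\le w^{m+1}\le\max\psi .
\end{equation}

\begin{pro}\label{pflat}
Suppose that $\Gamma$ is purely unrectifiable, and let $w=\lim_mw^m$.
Then there is $z\in\Gamma$ such that
\[
\psi(t,x)\le w(t_0,x_0)+z\cdot(x-x_0)
\quad\text{for all }(t,x)\in\partial Q\text{ with }t\ge t_0 .
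\]
\end{pro}

\begin{proof}
The function $w$ is bounded and lower semicontinuous. Let $\chi$ be
smooth and let $w-\chi$ have a local minimum at $p\in Q$. We may take the
minimum to be strict. Then $w^m-\chi$ has local minima at points
$p_m\to p$, and at these points
$\partial_t\chi+F(\nabla^2\chi)+m\dist(\nabla\chi,\Gamma)\le0$. In the
limit,
\begin{equation}\label{visc}
\nabla\chi(p)\in\Gamma,\qquad \partial_t\chi(p)+F(\nabla^2\chi(p))\le0 .
\end{equation}

Fix a smaller coaxial cylinder $Q'\ni(t_0,x_0)$ with closure in $Q$. Put
\[
w_\delta(p)=\inf_{p'\in\bar Q}\{w(p')+|p-p'|^2/\delta\}.
\]
These functions are semiconcave and increase to $w$ as
$\delta\downarrow0$. Property \eqref{visc} is invariant under
translations, so for small $\delta$ it also holds for $w_\delta$ on $Q'$
(see \cite{CIL}).

We now use Alexandrov's theorem in the form of \cite[Theorem 14.25]{Vi}.
At almost every point, $w_\delta$ has a second order expansion, and its
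gradient, on the set where it exists, is differentiable. The derivative
of the gradient is the Hessian in this expansion, and it is the density of
the absolutely continuous part of the distributional Hessian. Applying
\eqref{visc} to the Taylor polynomial minus a small quadratic, we get
\begin{equation}\label{ae}
\nabla w_\delta\in\Gamma,\qquad
\partial_tw_\delta+F(\nabla^2w_\delta)\le0\qquad\text{a.e.\ in }Q'.
\end{equation}

We claim that $\nabla^2w_\delta=0$ a.e.\ in $Q'$. On almost every line
parallel to a given space axis, there is a subset of full measure on which
$\nabla w_\delta$ is a differentiable map into $\Gamma$. The set where its
derivative is nonzero is a countable union of sets on which the map is
bi-Lipschitz. On each of these sets the map extends to a Lipschitz curve.
Its image there has length zero, so the set itself is null. Fubini's
theorem proves the claim.

The singular part of the Hessian of a semiconcave function is negative
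semidefinite. Hence $w_\delta$ is concave in $x$ on $Q'$. By \eqref{ae}
it is also nonincreasing in $t$. So for a.e.\ $(t',x')\in Q'$, the vector
$z'=\nabla w_\delta(t',x')\in\Gamma$ satisfies
\[
w_\delta(t,x)\le w_\delta(t',x')+z'\cdot(x-x')
\quad\text{for all }(t,x)\in Q'\text{ with }t\ge t'.
\]
For $x'$ near $x_0$, this inequality and \eqref{bounds} bound $|z'|$
uniformly. Pass to the limit along subsequences: first
$(t',x')\to(t_0,x_0)$ with $t'<t_0$, then $\delta\to0$, and then
$Q'\uparrow Q$. We obtain $z\in\Gamma$ with
$w(t,x)\le w(t_0,x_0)+z\cdot(x-x_0)$ on $Q\cap\{t\ge t_0\}$. Since
$w^1\le w$ and $w^1$ is continuous on $\bar Q$, the proposition follows.
\end{proof}

\section{Dynkin's game under constraints}

From now on $X$ is the limit \eqref{limit}. A \emph{hedge} is a pair
$(\sigma,Y)$, where $\sigma$ is a stopping time and $Y$ is a constrained
$g$-super-solution on $[0,\sigma]$, such that $Y\ge L$ on $[0,\sigma]$
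and $Y_\sigma\ge U_\sigma$ on $\{\sigma<T\}$. Thus $Y$ is the wealth of a
seller of the game option who cancels it at time $\sigma$.

\begin{thm}\label{t1}
Assume (A1)--(A3). Then $X$ is c\`adl\`ag and is the smallest local
solution. Moreover $\underline V_t=\overline V_t=X_t$, the time
$\sigma_t(X)$ attains the infimum in $\overline V_t$, and $X_0$ is the
least initial value of a hedge.
\end{thm}

\begin{proof}
\emph{Step 1: $X$ is c\`adl\`ag.} Fix rationals $q\in[0,T)$ and $b$, and
let $\rho=\inf\{t\ge q:U_t\le b\}\wedge T$. Take stopping times
$q\le\alpha\le\beta\le\rho$, and put $Y_t=\E^g_t[X^m_\beta\wedge b]$.
Since $g\le g_m$, the process $Y$ is a $g_m$-submartingale. Also
$Y\le b<U$ on $[\alpha,\beta)$. Proposition \ref{pcomp} gives
$Y_\alpha\le X^m_\alpha$, and hence $Y_\alpha\le X^m_\alpha\wedge b$. So
$X^m\wedge b$ is a continuous $g$-supermartingale on $[q,\rho]$. By
Proposition \ref{pPeng}(ii) and (iii), $X\wedge b$ is c\`adl\`ag on
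$[q,\rho]$. Outside one null set this holds for all $q$ and $b$.

Fix such a path, a time $t$ and $\varepsilon>0$. Choose a rational
$b\in(U_t-\varepsilon,U_t)$. Choose a rational $q<t$ such that $U>b$ on
$[q,t]$, or $q=0$ if $t=0$. Then $[q,\rho]$ is a neighbourhood of $t$ in
$[0,T]$, and near $t$ we have $0\le X-X\wedge b\le U-b\le\varepsilon$. As
$\varepsilon$ is arbitrary, $X$ is c\`adl\`ag.

\emph{Step 2: $X$ is a local solution.} Fix $\theta$. The stopping times
$\sigma^m=\sigma_\theta(X^m)$ decrease to a stopping time
$\sigma^\infty$. On $[\theta,\sigma^\infty]$, each $X^m$ is a continuous
$g_m$-super-solution. It is therefore a $g$-super-solution whose
increasing process dominates $m\int\phi(s,X^m_s,Z^m_s)\,ds$. By
Proposition \ref{pPeng}(iii), $X$ is a $g$-super-solution on
$[\theta,\sigma^\infty]$, and
\[
E\int_\theta^{\sigma^\infty}\phi(s,X_s,Z_s)\,ds
=\lim_mE\int_\theta^{\sigma^\infty}\phi(s,X^m_s,Z^m_s)\,ds=0 .
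\]
Next,
\[
X_{\sigma^\infty}\ge X^m_{\sigma^\infty}
\ge\E^{g}_{\sigma^\infty}[X^m_{\sigma^m}].
\]
On $\{\sigma^\infty<T\}$ we have $X^m_{\sigma^m}=U_{\sigma^m}$ for large
$m$, and this tends to $U_{\sigma^\infty}$. By Proposition
\ref{pPeng}(i), $X_{\sigma^\infty}=U_{\sigma^\infty}$ on that event. Hence
$\sigma_\theta(X)\le\sigma^\infty$, and $X$ is a local solution.

\emph{Step 3: minimality.} Let $\tilde X$ be a local solution. Apply
Proposition \ref{pcomp} with $f=g_m$, $Y=X^m$ and
$\rho=\tau_\theta(X^m)$. It gives $X^m_\theta\le\tilde X_\theta$, and so
$X\le\tilde X$.

\emph{Step 4: the value.} Let $\tau^m=\tau_t(X^m)$ and
$\sigma^*=\sigma_t(X)$. For all $\tau,\sigma\in\T_t$,
\[
R(\tau^m,\sigma)\ge X^m_{\tau^m\wedge\sigma},\qquad
R(\tau,\sigma^*)\le X_{\tau\wedge\sigma^*}.
\]
The first inequality gives $\E^{g,\phi}_t[R(\tau^m,\sigma)]\ge X^m_t$, so
$\underline V_t\ge X_t$. The second gives
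$\E^{g_m}_t[R(\tau,\sigma^*)]\le X_t$ for all $m$, so
$\E^{g,\phi}_t[R(\tau,\sigma^*)]\le X_t$. Thus
$\overline V_t\le X_t\le\underline V_t$.

\emph{Step 5: hedges.} The pair $(\sigma_0(X),X)$ is a hedge. Let
$(\sigma,Y)$ be any hedge. We may reduce $\sigma$ so that it does not
exceed the first time at which $Y\ge U$. Then $Y$ is bounded on
$[0,\sigma]$, because it has no upward jumps. At time
$\tau_0(X^m)\wedge\sigma$ we have $X^m\le Y$. Applying $\E^{g_m}_0$ gives
$X^m_0\le Y_0$.
\end{proof}

If $U$ is a semimartingale, we write it as
\begin{equation}\label{Udec}
dU_t=-g(t,U_t,\zeta_t)\,dt+dA^+_t-dA^-_t+\zeta_t\cdot dW_t ,
\end{equation}
where $A^\pm$ are continuous, increasing and null at time zero.

\begin{thm}\label{t2}
Assume (A1)--(A3), and let $U$ be a semimartingale. Then $X$ is the
smallest solution in the sense of Definition \ref{dsol}(ii). Its integrand
satisfies $Z=\zeta$ a.e.\ on $\{X=U\}$, and one can take
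$dK^-\le1_{\{X=U\}}\,dA^+$.
\end{thm}

\begin{proof}
Let $f(t,x,z)=g(t,x+A^+_t,z)$ and
$\rho_n=\inf\{t:A^+_t\ge n\}\wedge T$. By \eqref{Udec}, $U-A^+$ is a
bounded $f$-super-solution on $[0,\rho_n]$. For stopping times
$\alpha\le\beta\le\rho_n$ put
\[
Y_t=A^+_t+\E^f_t[X_\beta-A^+_\beta],\qquad\alpha\le t\le\beta .
\]
Since $X_\beta\le U_\beta$, we have $Y\le U$. Also $Y$ is a
$g$-sub-solution with $Y_\beta=X_\beta$. Theorem \ref{t1} and Proposition
\ref{pcomp} give $Y_\alpha\le X_\alpha$. This says that $X-A^+$ is an
$f$-supermartingale on $[0,\rho_n]$, and so it is an $f$-super-solution
there. Almost surely $\rho_n=T$ for large $n$. Hence, on $[0,T]$,
\[
dX_t=-g(t,X_t,Z_t)\,dt-d(K-A^+)_t+Z_t\cdot dW_t
\]
with $K$ increasing. Let $K^+-K^-$ be the Jordan decomposition of
$K-A^+$. Then \eqref{eq} holds and $dK^-\le dA^+$, so $K^-$ is continuous.

Let $J$ be the union of the intervals $(q,\sigma_q(X)]$ over rational
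$q$. By Theorem \ref{t1}, $dK^-=0$ and $\phi(t,X,Z)=0$ a.e.\ on $J$. If
$t<T$ and $X_t<U_t$, then by right-continuity $J$ contains an interval
$(t,t+\delta)$. So $\{t:X_t<U_t\}\setminus J$ is countable. This proves
\eqref{flat} and the bound on $dK^-$. The occupation times formula for
$U-X$ gives $\int_0^T1_{\{X=U\}}|\zeta-Z|^2dt=0$. Finally, every solution
is a local solution, and so it dominates $X$.
\end{proof}

We now show that $U$ must be a semimartingale in Theorem \ref{t2}, and
that the constraint must be lifted on $\{X=U\}$, even for strictly
separated barriers. We write $L<U$ if almost surely $L_t<U_t$ for all
$t\in[0,T]$.

\begin{thm}\label{t3}
Assume (A1), (A2) and (A4). Let $L^0<U$ satisfy (A3), and let
$\varepsilon>0$. Then there is a continuous adapted $L$ with
$L^0\le L<U$ and $P(L\not\equiv L^0)\le\varepsilon$, such that the value
for the barriers $(L,U)$ satisfies
\[
X_t=U_t\quad\text{for all }t<T .
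\]
Consequently, the following hold for every bounded continuous adapted
$U$, with $L$ ranging over bounded continuous adapted processes.
\begin{itemize}
\item[(i)] $X$ is a semimartingale for every $L<U$ if and only if $U$ is
a semimartingale.
\item[(ii)] Let $U$ be a semimartingale. A solution which obeys the
constraint a.e.\ on $[0,T]$ exists for every $L<U$ if and only if
$\phi(t,U_t,\zeta_t)=0$ a.e.
\end{itemize}
\end{thm}

\begin{proof}
Fix $t<T$ and $\delta>0$. For $t<s<s'\le T$ put
\[
\bar Y_r=\E^g_r\Big[\min_{[t,s']}U-\delta\Big].
\]
Then $\bar Y\le U-\delta$ on $[t,s']$. Take $s'$ so close to $t$ that
$E[U_t-\bar Y_t]\le2\delta$. Proposition \ref{prare} with $b=2B$ gives a
$g_m$-submartingale $Y\le\bar Y$ on $[t,s]$ such that
$Y_t=\bar Y_t-\delta$, and such that $A=\{Y_s>-B\}$ has probability at
most $\delta$. Define
\[
L'_r=L^0_r+1_A\,\frac{(r\wedge s'-s)^+}{s'-s}\,(U_r-\delta-L^0_r)^+ .
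\]
This process is continuous and adapted. It satisfies $L^0\le L'<U$, and
it equals $L^0$ outside $A$.

Let $X$ be the value for any lower barrier $L$ with $L'\le L\le U$. On
$A$ we have $X_{s'}\ge U_{s'}-\delta\ge\bar Y_{s'}$, so Proposition
\ref{pcomp} gives $X_s\ge\bar Y_s\ge Y_s$ there. Outside $A$ we have
$X_s\ge-B\ge Y_s$. A second application of Proposition \ref{pcomp} gives
$X_t\ge Y_t$, so
\begin{equation}\label{close}
E[U_t-X_t]\le3\delta .
\end{equation}

Carry out this construction for pairs $(t_k,\delta_k)$, $k\ge1$, where
$\delta_k=\varepsilon2^{-k}$ and every rational in $[0,T)$ occurs
infinitely often among the $t_k$. Let $L$ be the supremum of the resulting
processes $L'$. By the Borel--Cantelli lemma, almost surely only finitely
many of them differ from $L^0$. So $L$ is continuous, $L<U$, and
$P(L\not\equiv L^0)\le\varepsilon$. By \eqref{close}, $X=U$ at all
rational times before $T$. By right-continuity, $X=U$ on $[0,T)$.

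The ``if'' parts of (i) and (ii) follow from Theorem \ref{t2}. For the
converses, take the barrier $L$ just constructed from $L^0=U-1$. Then
$U-X$ has a single jump at $T$ and is zero before, which proves (i). Every
solution lies between $X$ and $U$, so its integrand is $\zeta$. This
proves (ii).
\end{proof}

Next we turn to lot sizes. Let $O\subset\R^d$ be open. The discounted
prices $S$ of $d$ assets take values in $O$, and we assume the following.
\begin{itemize}
\item[(A5)] $dS_t=a_t(dW_t+\vartheta_t\,dt)$ and $S_0=s_0$. Here
$\vartheta$ is bounded and predictable, $a$ is predictable and invertible,
and $|a_t|\vee|a_t^{-1}|\le\Lambda(S_t)$ in operator norm, for a
continuous function $\Lambda$ on $O$.
\end{itemize}
The Black--Scholes model is an example, with $O=(0,\infty)^d$. The numbers
of shares held must lie in a closed set $\Gamma\ni0$. This is the case
\begin{equation}\label{market}
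g(t,z)=-\vartheta_t\cdot z,\qquad\phi(t,z)=\dist(z,a_t'\Gamma),
\end{equation}
where $a_t'$ is the transpose. A constrained super-solution is then a
wealth process $dY=H\cdot dS-dK$ with $H\in\Gamma$ and $Z=a'H$.

Let $\mathcal C$ be the set of continuous paths $\gamma:[0,T]\to O$ with
$\gamma_0=s_0$. By \emph{regular rewards} we mean $L_t=l(t,S)$ and
$U_t=u(t,S)$, where $l\le u$ are bounded functions on
$[0,T]\times\mathcal C$ that are uniformly continuous for the pseudometric
$|t-t'|+\|\gamma_{\cdot\wedge t}-\gamma'_{\cdot\wedge t'}\|_\infty$.

A \emph{pathwise hedge} consists of a capital $y$, stopping times $\sigma$
and $0=\theta_0\le\theta_1\le\cdots$ of the canonical filtration of
$\mathcal C$, and $\Gamma$-valued holdings $H_k$ measurable at time
$\theta_k$. For every $\gamma\in\mathcal C$ we require that $\theta_k=T$
for large $k$, and that the wealth
\[
y_t=y+\sum_kH_k\cdot(\gamma_{\theta_{k+1}\wedge t}-\gamma_{\theta_k\wedge t})
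\]
satisfies $y_t\ge l(t,\gamma)$ for $t\le\sigma$, and
$y_\sigma\ge u(\sigma,\gamma)$ if $\sigma<T$. The \emph{model-free price}
$p_\Gamma$ is the infimum of such $y$. Its definition involves no
probability measure.

\begin{thm}\label{t4}
Assume (A5) and \eqref{market}, with $\Gamma\ni0$ closed.
\begin{itemize}
\item[(i)] If $\Gamma$ is purely unrectifiable, then $X_0=p_\Gamma$ for
all regular rewards.
\item[(ii)] If $\Gamma$ meets some straight line in a set of positive
length, then for every $\varepsilon>0$ there are regular rewards with
$X_0\le\varepsilon$ and $p_\Gamma=1$.
\end{itemize}
In particular, when $\Gamma=\Gamma_1\times\dots\times\Gamma_d$, we have
$X_0=p_\Gamma$ for all regular rewards if and only if every $\Gamma_i$ has
Lebesgue measure zero.
\end{thm}

\begin{proof}
A pathwise hedge evaluated along $S$ is a hedge, so $X_0\le p_\Gamma$ by
Theorem \ref{t1}. Steps 1--3 prove the reverse inequality in case (i).

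\emph{Step 1: a deterministic game.} Fix $\varepsilon>0$, and put
$r(x)=\varepsilon\wedge\frac12\dist(x,O^c)$ and
$t^+=(t+\varepsilon)\wedge T$. For $\gamma\in\mathcal C$ let $\theta_0=0$
and
\[
\theta_{k+1}=\theta_k^+\wedge
\inf\{t\ge\theta_k:|\gamma_t-\gamma_{\theta_k}|=r(\gamma_{\theta_k})\}.
\]
These times increase strictly until they reach $T$, which takes finitely
many steps. Up to that index put
$\pi_k=(\theta_i,\gamma_{\theta_i})_{i\le k}$. Let $\Pi_k$ be the set of
all possible values $\pi=(t_i,x_i)_{i\le k}$ of $\pi_k$, with the
Euclidean topology. If $t_k<T$, the possible next points $e=(s,x)$ form
the set
\[
N(\pi)=\{t_k<s\le t_k^+,\ |x-x_k|=r(x_k)\}\ \cup\
\{s=t_k^+,\ |x-x_k|\le r(x_k)\}.
\]

Let $\hat\pi$ be the polygonal path through $\pi$, kept constant after
$t_k$. Let $\eta$ be the value at $3\varepsilon$ of a common modulus of
continuity of $l$ and $u$. The functions
\[
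\bar l(\pi)=l(t_k,\hat\pi)-\eta,\qquad\bar u(\pi)=u(t_k,\hat\pi)-\eta
\]
are continuous on $\Pi_k$. For $\theta_k\le t\le\theta_{k+1}$ they satisfy
\begin{equation}\label{approx}
\bar l(\pi_k)\le l(t,\gamma)\le\bar l(\pi_k)+2\eta,\qquad
\bar u(\pi_k)\le u(t,\gamma)\le\bar u(\pi_k)+2\eta .
\end{equation}

For a bounded function $\psi$ on $N(\pi)$ define
\begin{equation}\label{Phi}
\Phi_\pi(\psi)=\min_{z\in\Gamma}\ \sup_{(s,x)\in N(\pi)}
\{\psi(s,x)-z\cdot(x-x_k)\}.
\end{equation}
The supremum is continuous in $z$, and only the compact set where
$|z|\le2\|\psi\|_\infty/r(x_k)$ matters. By Dini's theorem, $\Phi_\pi$
commutes with bounded increasing limits. Moreover, $N(\pi)$ is the image
of a fixed set under an affine map which depends continuously on $\pi$.
So $\Phi_\pi(\psi(\pi,\cdot))$ is lower semicontinuous in $\pi$ whenever
$\psi$ is bounded and jointly lower semicontinuous.

Define functions on $\bigcup_k\Pi_k$ by $v^0=\bar l$ and
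\begin{equation}\label{bell}
v^{n+1}(\pi)=
\begin{cases}
\bar l(\pi)\vee\Phi_\pi\big(v^n(\pi,\cdot)\wedge\bar u(\pi)\big),&t_k<T,\\
\bar l(\pi),&t_k=T.
\end{cases}
\end{equation}
They are lower semicontinuous, lie between $\bar l$ and $\bar u$, and
increase with $n$. Their limit $v$ is a fixed point of \eqref{bell}.

\emph{Step 2: $X_0\ge v(\pi_0)$.} Evaluate $\theta_k$ and $\pi_k$ along
$S$. We show by induction on $n$ that, for all $k$,
\begin{equation}\label{ind}
X_{\theta_k}\ge v^n(\pi_k)\quad\text{a.s.\ where $\pi_k$ is defined.}
\end{equation}
By \eqref{approx} we always have $X_{\theta_k}\ge\bar l(\pi_k)$. This
settles $n=0$, and it settles the case $\theta_k=T$ for all $n$. Assume
\eqref{ind} for $n$, and work on $\{\theta_k<T\}$.

Extend $v^n(\pi,e)\wedge\bar u(\pi)$ to the closure of $N(\pi)$ by giving
it the value $\inf\bar l$ where $s=t_k$. The extension is jointly lower
semicontinuous, so it is an increasing limit of bounded jointly
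continuous functions. Let $\psi(\pi,e)$ be one of them. Let
$w^m(\pi;\cdot)$ solve \eqref{pde} with the following data. The times are
$t_k$ and $t_k^+$, the ball $D$ has centre $x_k$ and radius $r(x_k)$, and
the ellipticity constant is $\Lambda_\pi=\max_{\bar D}\Lambda$. The
boundary function is $\psi(\pi,\cdot)$, extended to be constant in time
before $t_k$. After rescaling to a fixed cylinder, these data depend
continuously on $\pi$, and hence so does $w^m$.

Put $Y_t=w^m(\pi_k;t,S_t)$ for $\theta_k\le t\le\theta_{k+1}$. Before
$\theta_{k+1}$, It\^o's formula and \eqref{pde} give
\[
dY_t=\nabla w^m\cdot dS_t+\beta_t\,dt,\qquad
\beta_t\ge-m\dist(\nabla w^m,\Gamma)\ge-m\Lambda_{\pi_k}\,\phi(t,a_t'\nabla w^m).
\]
The process $Y$ is bounded and continuous. So, for each integer $j$, it is
a $g_j$-submartingale on $[\theta_k,\theta_{k+1}]$ on the event
$\{m\Lambda_{\pi_k}\le j\}$. By \eqref{bounds} and \eqref{approx},
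$Y\le\bar u(\pi_k)\le U$. By the induction hypothesis,
$Y_{\theta_{k+1}}\le X_{\theta_{k+1}}$. Proposition \ref{pcomp} therefore
gives $X_{\theta_k}\ge w^m(\pi_k;\theta_k,S_{\theta_k})$.

Let $m\to\infty$. By Proposition \ref{pflat},
$X_{\theta_k}\ge\Phi_{\pi_k}(\psi(\pi_k,\cdot))$. Letting $\psi$ increase
to its limit proves \eqref{ind} for $n+1$. Taking $k=0$ and $n\to\infty$
gives $X_0\ge v(\pi_0)$.

\emph{Step 3: the pathwise hedge.} Start with capital $v(\pi_0)$. At time
$\theta_k<T$ hold a minimizer $H_k$ in \eqref{Phi} for the function
$v(\pi_k,\cdot)\wedge\bar u(\pi_k)$. It can be chosen as a Borel function
of $\pi_k$, because the quantity minimized is Borel in $\pi$, and is
continuous and coercive in $z$. Let $\sigma$ be the first $\theta_{k+1}$
at which $y_{\theta_{k+1}}\ge\bar u(\pi_k)$, or $T$ if there is none.

Suppose that $\theta_k<\sigma$ and $y_{\theta_k}\ge v(\pi_k)$. Since $v$
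is a fixed point of \eqref{bell},
\begin{equation}\label{step}
y_{\theta_k}+H_k\cdot(x-\gamma_{\theta_k})\ge v(\pi_k,e)\wedge\bar u(\pi_k)
\quad\text{for all }e=(s,x)\in N(\pi_k).
\end{equation}
Taking $e=(\theta_{k+1},\gamma_{\theta_{k+1}})$, we see that either
$\sigma=\theta_{k+1}$ or $y_{\theta_{k+1}}\ge v(\pi_{k+1})$. So
\eqref{step} holds at every step before $\sigma$. For
$\theta_k\le t\le\theta_{k+1}$, take $e=(\theta_k^+,\gamma_t)$. Since
$v(\pi_k,e)\ge\bar l(\pi_k,e)\ge\bar l(\pi_k)-\eta$, we get
$y_t\ge l(t,\gamma)-3\eta$ from \eqref{approx}. Likewise
$y_\sigma\ge u(\sigma,\gamma)-2\eta$ if $\sigma<T$. Adding $3\eta$ to the
capital gives a pathwise hedge. Hence
$p_\Gamma\le v(\pi_0)+3\eta\le X_0+3\eta$, and $\varepsilon\to0$ proves
(i).

\emph{Step 4: proof of (ii).} There are $z_0\in\R^d$, a unit vector $\nu$
and a compact set $I\subset\R$ of measure $2c>0$ such that
$z_0+I\nu\subset\Gamma$. Let $q:[-1,1]\to I$ be the quantile function of
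the uniform law on $I$, with its domain rescaled. Then
$q(y')-q(y)\ge c(y'-y)$ for $y'\ge y$.

For small $r>0$, put $\xi_t=\nu\cdot(S_t-s_0)$. Let $\rho$ be the first
time at which $|S-s_0|=r$, capped at $T$. Hold
$H_t=z_0+q(-\xi_t/r)\,\nu\in\Gamma$ until $\rho$, and nothing afterwards.
The function $G(x)=\int_0^xq(-y/r)\,dy$ satisfies $G''\le-c/r$ on $(-r,r)$
in the sense of measures. By the It\^o--Tanaka formula and (A5), for
$t\le\rho$,
\[
\int_0^tH\cdot dS\ \ge\ z_0\cdot(S_t-s_0)+G(\xi_t)+\frac{c}{2r}\langle\xi\rangle_t
\ \ge\ -Cr+\frac{c't}{r},
\]
with constants $C,c'>0$ independent of $r$. Take the regular rewards
\[
l(t,\gamma)=\frac tT\Big(1-\frac1r\sup_{s\le t}|\gamma_s-s_0|\Big)^+,
\qquad u\equiv1 .
\]
If $r\le c'T$, then the capital $Cr$, the holdings $H$ and $\sigma=T$ form
a hedge. So $X_0\le Cr$. On the constant path no trade changes the wealth,
so every pathwise hedge has $y\ge1$. The capital $1$ suffices, and thus
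$p_\Gamma=1$.

Finally, a product of null sets is purely unrectifiable. If some
$\Gamma_i$ has positive measure, then $\Gamma$ meets the $i$-th axis in a
set of positive length. This proves the last assertion.
\end{proof}

\begin{remark}
Consider the Black--Scholes model with zero interest rate, and let
$\Gamma=\delta\mathbb Z$. Take the American put
$l(t,\gamma)=(c-\gamma_t)^+$, with $u\equiv c$. A pathwise hedge also
works in the driftless Black--Scholes model with any volatility, and there
$E[(c-S_T)^+]\to c$ as the volatility grows. So $p_\Gamma=c$. By Theorem
\ref{t4}, the seller's price equals the strike for every lot size
$\delta>0$. In particular it does not tend to the unconstrained price as
$\delta\to0$. On the other hand, part (ii) applies to every Cantor set of
positive measure. Thus the absence of intervals in $\Gamma$ is not enough
to make all prices model-free.
\end{remark}

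\begin{remark}\label{rPX}
Theorem 4.2 in the arXiv version of \cite{PX} asserts solvability with an
upper barrier and with the constraint in force at all times. Some
compatibility between the two has to be added, as in Theorem
\ref{t3}(ii). For example, take $d=1$, $g=0$, the constraint $|Z|\le1$,
the barrier $U=2W$ and the terminal value $U_T$. A square integrable
solution is a supermartingale until it meets the martingale $U$. It
therefore equals $U$, and then $Z=2$.
\end{remark}

\begin{remark}
The $g_\Gamma$-expectation is continuous from below, and its further
continuity is discussed in \cite[Remark 3.3]{Wu} and \cite{WRH}. Under
(A4), $\E^{g,\phi}_0$ is discontinuous at every bounded $\xi$ for bounded
almost sure convergence. To see this, let $c>\|\xi\|_\infty$. Apply
Proposition \ref{prare} on $[0,T]$ with $\bar Y\equiv c$, $b=2c$ and
$\varepsilon=2^{-n}$. Let $\xi_n=c$ on $\{Y_T>-c\}$, and $\xi_n=\xi$
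elsewhere. Then $\xi_n\to\xi$ a.s. But $\xi_n\ge Y_T$, so
$\E^{g,\phi}_0[\xi_n]\ge c-2^{-n}$.
\end{remark}

\begin{remark}
Theorem \ref{t4} concerns the linear generator in \eqref{market}. For
$d\ge2$ there are closed sets $\Gamma$, not of product form, to which
neither of its two parts applies. We do not know an exact geometric
criterion for such sets.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BY} E.Bayraktar, S.Yao, Doubly reflected BSDEs with integrable
parameters and related Dynkin games, \emph{Stochastic Process. Appl.} 125
(2015), 4489--4542.

\bibitem{BK} C.Bender, M.Kohlmann, Optimal superhedging under non-convex
constraints: a BSDE approach, \emph{Int. J. Theor. Appl. Finance} 11
(2008), 363--380.

\bibitem{CCP} S.Choukroun, A.Cosso, H.Pham, Reflected BSDEs with
nonpositive jumps, and controller-and-stopper games, \emph{Stochastic
Process. Appl.} 125 (2015), 597--633.

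\bibitem{CIL} M.G.Crandall, H.Ishii, P.-L.Lions, User's guide to viscosity
solutions of second order partial differential equations, \emph{Bull.
Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{CKS} M.G.Crandall, M.Kocan, A.\'Swi\c{e}ch, $L^p$-theory for
fully nonlinear uniformly parabolic equations, \emph{Comm. Partial
Differential Equations} 25 (2000), 1997--2053.

\bibitem{CK} J.Cvitani\'c, I.Karatzas, Backward stochastic differential
equations with reflection and Dynkin games, \emph{Ann. Probab.} 24 (1996),
2024--2056.

\bibitem{CPT} J.Cvitani\'c, H.Pham, N.Touzi, Super-replication in
stochastic volatility models under portfolio constraints, \emph{J. Appl.
Probab.} 36 (1999), 523--545.

\bibitem{Do} Y.Dolinsky, Hedging of game options with the presence of
transaction costs, \emph{Ann. Appl. Probab.} 23 (2013), 2212--2237.

\bibitem{DS} Y.Dolinsky, H.M.Soner, Martingale optimal transport and
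robust hedging in continuous time, \emph{Probab. Theory Related Fields}
160 (2014), 391--427.

\bibitem{DQS} R.Dumitrescu, M.-C.Quenez, A.Sulem, Generalized Dynkin games
and doubly reflected BSDEs with jumps, \emph{Electron. J. Probab.} 21
(2016); arXiv:1310.2764.

\bibitem{Dy} E.B.Dynkin, Game variant of a problem on optimal stopping,
\emph{Soviet Math. Dokl.} 10 (1969), 270--274.

\bibitem{ETZ} I.Ekren, N.Touzi, J.Zhang, Viscosity solutions of fully
nonlinear parabolic path dependent PDEs: Part II, \emph{Ann. Probab.} 44
(2016), 2507--2553.

\bibitem{GK} S.Gerhold, P.Kr\"uhner, Dynamic trading under integer
constraints, \emph{Finance Stoch.} 22 (2018), 919--957.

\bibitem{HH} S.Hamad\`ene, M.Hassani, BSDEs with two reflecting barriers:
the general result, \emph{Probab. Theory Related Fields} 132 (2005),
237--264.

\bibitem{KK} I.Karatzas, S.G.Kou, Hedging American contingent claims with
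constrained portfolios, \emph{Finance Stoch.} 2 (1998), 215--258.

\bibitem{Ki} Yu.Kifer, Game options, \emph{Finance Stoch.} 4 (2000),
443--463.

\bibitem{KR} T.Klimsiak, M.Rzymowski, Mokobodzki's intervals: an approach
to Dynkin games when value process is not a semimartingale,
arXiv:2407.15601.

\bibitem{Pe} S.G.Peng, Monotonic limit theorem of BSDE and nonlinear
decomposition theorem of Doob--Meyer's type, \emph{Probab. Theory Related
Fields} 113 (1999), 473--499.

\bibitem{PX} S.G.Peng, M.Y.Xu, Reflected BSDE with a constraint and its
applications in an incomplete market, \emph{Bernoulli} 16 (2010),
614--640; arXiv:math/0611869.

\bibitem{Per} M.Perninge, Optimal stopping of BSDEs with constrained jumps
and related zero-sum games, arXiv:2308.16504.

\bibitem{Pes} G.Peskir, Optimal stopping games and Nash equilibrium,
\emph{Theory Probab. Appl.} 53 (2009), 558--571.

\bibitem{SSC} H.M.Soner, S.E.Shreve, J.Cvitani\'c, There is no nontrivial
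hedging portfolio for option pricing with transaction costs, \emph{Ann.
Appl. Probab.} 5 (1995), 327--355.

\bibitem{Vi} C.Villani, \emph{Optimal Transport: Old and New}, Springer,
2009.

\bibitem{WX} Lei Wang, Y.Xiao, Hedging game contingent claims with
constrained portfolios, \emph{Adv. Appl. Math. Mech.} 1 (2009), 529--545.

\bibitem{Wa} Lihe Wang, On the regularity theory of fully nonlinear
parabolic equations I, II, \emph{Comm. Pure Appl. Math.} 45 (1992), 27--76
and 141--178.

\bibitem{Wu} H.Wu, Dynkin game under ambiguity in continuous time,
arXiv:1107.3184.

\bibitem{WRH} H.Wu, Y.Ren, F.Hu, Continuous dependence property of BSDE
with constraints, arXiv:1011.1976.

\end{thebibliography}

\end{document}
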